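\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\BH}{BH}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An infinite family of maximal determinant matrices\\
over the third roots of unity at orders $n\equiv 2\pmod 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\gamma_3(n)$ be the largest absolute value of the determinant of a matrix of order $n$ over the third roots of unity. We prove that $\gamma_3(n)^2=\frac{1029}{256}(n-2)^n$ for infinitely many $n\equiv2\pmod 3$. To our knowledge, these are the first exact values at infinitely many orders not divisible by $3$. They are smaller than the Ehlich-type bound of Munemasa and N\'u\~nez Ponasso, and the Gram matrices which attain them are not block matrices. We also show that the same expression is an upper bound for almost all $n\equiv 2\pmod 3$.
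\end{abstract}

\section{Introduction}

Hadamard's maximal determinant problem asks for the largest determinant of a $\pm1$ matrix of order $n$; see \cite{Survey,EKLO}. The known infinite families of solutions come from matrices which meet a general upper bound with equality. At orders $n\equiv3\pmod 4$ the relevant bound is due to Ehlich \cite{Ehlich}, and no infinite family of solutions is known.

Nu\~nez Ponasso \cite{NP} studied the same problem over the roots of unity. Let $\mu_3=\{1,\omega,\omega^2\}$, and let $\gamma_3(n)$ be the maximum of $|\det M|$ over matrices $M$ of order $n$ with entries in $\mu_3$. Hadamard's bound $\gamma_3(n)^2\le n^n$ is attained by the Butson matrices $\BH(n,3)$, which for $n>1$ require $3\mid n$. The values of $\gamma_3(n)$ for $n\le13$ are found in \cite{NP}. Dong, \'O Cath\'ain and Wang \cite{DOW} settled $n=15$, and report an announcement by Naugle for $n=14$.

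Throughout the paper $n\equiv 2\pmod 3$, and we write
\begin{equation}
h=n-2,\qquad \Lambda=\left(\tfrac74\right)^3\cdot\tfrac34=\tfrac{1029}{256}.
\end{equation}

\begin{definition}
The \textit{block matrix} with block sizes $r_1,\dots,r_s$ is $hI+3(J_{r_1}\oplus\dots\oplus J_{r_s})-J$, where $J$ denotes an all-ones matrix.
\end{definition}

\begin{theorem}[Munemasa--N\'u\~nez Ponasso; Theorem 2 \cite{MN}]\label{thm-MN}
If $n\ge26$, then $\gamma_3(n)^2$ is at most the determinant $D_n(4)$ of the block matrix of order $n$ with four blocks whose sizes differ by at most one.
\end{theorem}

One computes $D_n(4)=\Lambda h^n\left(1+\frac{40}{21n}+O(n^{-2})\right)$. The maximal determinant matrices of orders $5$, $8$ and $11$ displayed in \cite{NP} all have block matrices as their Gram matrices. Does this pattern persist, and if not, what replaces it? We show that it fails infinitely often, and we find the exact maximum at infinitely many orders where it fails. A \textit{norm} is an integer of the form $|\xi|^2$ with $\xi\in\Z[\omega]$.

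\begin{theorem}\label{thm-upper}
There is a constant $C$ with the following property. If $n\ge C$, and no norm congruent to $1$ modulo $3$ lies within distance $C$ of $48(n-2)$, then
\begin{equation}
\gamma_3(n)^2\le \tfrac{1029}{256}(n-2)^n.
\end{equation}
The orders $n\equiv2\pmod 3$ which fail this hypothesis have density zero.
\end{theorem}

\begin{theorem}\label{thm-main}
For every sufficiently large $b$ there is a positive integer $a_0$ such that
\begin{equation}
\gamma_3(n)^2=\tfrac{1029}{256}(n-2)^n\quad\text{for}\quad n=4\cdot3^{2a-1}\cdot 11^{2b}+2,\quad a=a_0,2a_0,3a_0,\dots
\end{equation}
\end{theorem}

In a maximal determinant matrix of one of these orders, all rows but two form four equal blocks. Each of the other two rows has inner product $2$ with a third of every block (Remark \ref{rem-shape}). Our proof uses compactness, and does not give a numerical value for $C$.

\begin{itemize}
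\item[--] In Section \ref{sec-lower} we construct the matrices, starting from one of order $12$.
\item[--] In Section \ref{sec-gram} we show that a Gram matrix with determinant at least $\Lambda h^n$ differs from a block matrix in $O(n)$ entries. We also compute the loss caused by a row which belongs to no block.
\item[--] In Section \ref{sec-border} we compare the rows with the columns, and reduce the behavior of such exceptional rows to two cases.
\item[--] In Section \ref{sec-upper} we show that the first case gives our bound exactly, while the second produces a norm close to $48h$.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. A matrix $X$ is \textit{integral} if its entries lie in $\Z[\omega]$; in that case $\|X\|_1\le\|X\|_F^2$. Asymptotic notation refers to sequences with $n\to\infty$, and for vectors and matrices it refers to $\|\cdot\|$.

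\section{A determinantal lower bound}\label{sec-lower}

\subsection{A matrix of order twelve}

Let $u_0,u_1,u_2$ be the non-zero elements of $\F_2^2$, and define $d:\F_2^2\times\F_3\to\mu_3$ by
\begin{equation}
d(0,j)=1,\qquad d(u_k,k)=\omega^2,\qquad d(u_k,j)=\omega\ \text{ for }j\ne k.
\end{equation}
Let $D$ be the matrix of order $12$ with $D_{rs}=d(s-r)$. Its eigenvalue at a character $(\psi,\chi)$ is
\[
3+(\omega-1)\sum_k\psi(u_k)\ \text{ if }\chi=1,\qquad(\omega^2-\omega)\sum_k\psi(u_k)\chi(k)\ \text{ if }\chi\ne1.
\]
For $\chi=1$ the squared modulus is $9$ if $\psi=1$, and $21$ otherwise. For $\chi\ne1$ it is $0$ if $\psi=1$, and $12$ otherwise. Let $Z_0$ be the $12\times2$ matrix whose row $(u,j)$ is $(\omega^j,\omega^{-j})$. Comparing eigenvalues, we find
\begin{equation}\label{eq-seed}
DD^*+Z_0Z_0^*=12I+3I_4\otimes J_3-J,\qquad DZ_0=0.
\end{equation}
We will use the existence of a $\BH(12,3)$; see \cite{Seberry}, or Section 4.1 of \cite{NP}.

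\begin{lemma}\label{lem-sum}
For every sufficiently large power $q$ of $3$, the matrix $D$ is a sum of $q+1$ matrices in $\BH(12,3)$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the additive group generated by $\BH(12,3)$. It is preserved by permuting rows or columns, and by multiplying a row or a column by $\omega$. Fix $H\in\BH(12,3)$. Multiplying a row by $\omega$ and subtracting $H$ leaves $\omega-1$ times that row. Doing the same with a column leaves a single entry $(\omega-1)^2H_{ij}$. So $\mathcal L$ contains all integral matrices divisible by $3$.

A matrix over $\mu_3$ with matrix of exponents $T$ is congruent to $J+(\omega-1)T$ modulo $3$. Let $V$ be the space of matrices $T$ over $\F_3$ with $(\omega-1)T\in\mathcal L$. By the above, $V$ contains the indicator of each row and of each column. Exchanging two rows of $H$ and subtracting shows that $V$ contains $(e_i-e_{i'})y^{\intercal}$ for a non-constant vector $y$. Exchanging two columns and subtracting again gives $(e_i-e_{i'})(e_j-e_{j'})^{\intercal}\in V$. Hence $V$ contains all matrices with zero row and column sums. Since $3\mid12$, adding indicators gives all matrices with constant row sums and constant column sums. The exponents of $D$ have this property, and by orthogonality so do those of $H$. Thus $D-H\in\mathcal L$.

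Since $-H=\omega H+\omega^2H$, it follows that $D$ is a sum of Butson matrices. Reduction modulo $1-\omega$ shows that the number of terms is $1$ modulo $3$, and we may append $H+\omega H+\omega^2H$ any number of times.
\end{proof}

\subsection{Increasing the order}

The next lemma is Dillon's spread construction \cite{Dillon}, with matrices as coefficients.

\begin{lemma}\label{lem-spread}
For $q$ as in Lemma \ref{lem-sum}, there is a $12\times12$ array $B=[B_{rs}]$ of matrices in $\BH(q^2,3)$ such that $B_{rs}\one=qD_{rs}\one$ and $BB^*=12q^2I+(DD^*-12I)\otimes J$.
\end{lemma}

\begin{proof}
For each line $L$ through the origin of $\F_q^2$, let $N_L$ be the $(0,1)$-matrix of the relation $x-y\in L$. Then $N_L^2=qN_L$, $N_LN_{L'}=J$ for $L\ne L'$, and $\sum_LN_L=qI+J$. Write $D=\sum_LH_L$ with $H_L\in\BH(12,3)$, and put $B=\sum_LH_L\otimes N_L$. Every entry of $B$ is an entry of $D$ or of some $H_L$, and
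\[
BB^*=DD^*\otimes J+\sum_LH_LH_L^*\otimes(qN_L-J)=DD^*\otimes J+12I\otimes(q^2I-J).
\]
The same calculation with the scalars $(H_L)_{rs}$ gives $B_{rs}B_{rs}^*=q^2I$. The row sums follow from $N_L\one=q\one$.
\end{proof}

We also need powers of a prime other than $3$, for a reason which appears in the proof of Theorem \ref{thm-main}. The following matrices are analogues of the regular sets of Seberry, Whiteman and Zhang \cite{SW,SZ}. For $k=1$ the construction is of McFarland's type \cite{McFarland}.

\begin{lemma}\label{lem-eleven}
For every $k\ge0$ there are twelve matrices $F_L$ of order $11^{2k}$ over $\mu_3$ such that
\begin{equation}
F_L\one=(-11)^k\one,\qquad F_LF_{L'}^*=J\ \ (L\ne L'),\qquad\sum_LF_LF_L^*=12\cdot11^{2k}I.
\end{equation}
\end{lemma}

\begin{proof}
Delete the first row and column of a dephased $\BH(12,3)$, and index the resulting matrix $C$ by $\F_{11}$. Then $C\one=-\one$ and $CC^*=12I-J$. For each line $L$ through the origin of $\F_{11}^2$, choose linear coordinates on $\F_{11}^2$ of which the first vanishes on $L$. Index rows and columns by $(\F_{11}^2)^k$, and write them in these coordinates as $\xi=(x_1,u_1,\dots,x_k,u_k)$ and $\eta=(y_1,v_1,\dots,y_k,v_k)$. Put $t_0=0$ and
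\[
\lambda_j=y_j+t_{j-1},\qquad t_j=(x_1,u_1,\dots,x_j,u_j)\cdot(v_j,\dots,v_1,\lambda_1,\dots,\lambda_j).
\]
Define $F_L(\xi,\eta)=\prod_{j=1}^kC(x_j,\lambda_j)$. The first two identities follow by summing over the last point of $\eta$ and using induction, since the first coordinates for two distinct lines are independent.

Fix $L$, and let two rows $\xi,\xi'$ first differ in position $p$. Use primes for quantities computed from $\xi'$. The vector $(v_k,\dots,v_1,\lambda_1,\dots,\lambda_k)$ determines $\eta$. Let its $p$-th entry run through $\F_{11}$, keeping the others fixed. For $j<k$ this entry can occur in $t_j$ only in position $p-k+j<p$. So, by induction on $j$, every difference $\lambda_j-\lambda'_j$ stays fixed. Hence $t_k-t_k'$ runs through $\F_{11}$. Moreover $F_L(\xi,\eta)\overline{F_L(\xi',\eta)}$ stays fixed: if the entry being varied is $\lambda_j$, then $p=k+j\ge2j$, so that $x_j=x_j'$ and $\lambda_j=\lambda_j'$.

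We now pass from $k$ to $k+1$. The inner product of the rows $(\xi,x,u)$ and $(\xi',x',u')$ is
\[
11\sum_\eta F_L(\xi,\eta)\overline{F_L(\xi',\eta)}\sum_yC(x,y+t_k)\overline{C(x',y+t_k')}.
\]
The inner sum is a function of $t_k-t_k'$ with average $1/11$. So for $\xi\ne\xi'$ we obtain the inner product of the rows $\xi$ and $\xi'$, whose sum over $L$ is zero by induction. For $\xi=\xi'$ we obtain $11^{2k+1}(12\delta_{xx'}-1)$. When the last points differ, $x=x'$ holds for exactly one $L$, and the sum over $L$ is again zero.
\end{proof}

\begin{lemma}\label{lem-corner}
Let $\tilde M$ be invertible, and let $U$ and $U'$ each consist of two columns of the identity matrix. If $U^*\tilde MU'=0$ and $\tilde M\tilde M^*U=hU$, then $\det(\tilde M+UTU'^*)=\det\tilde M$ for every $2\times2$ matrix $T$.
\end{lemma}

\begin{proof}
The quotient of the determinants is $\det(I_2+TU'^*\tilde M^{-1}U)$, and $U'^*\tilde M^{-1}U=U'^*\tilde M^*U/h=0$.
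\end{proof}

\begin{theorem}\label{thm-lower}
If $h=12q^2\cdot11^{2b}$, where $q$ is a sufficiently large power of $3$ and $b\ge0$, then $\gamma_3(n)^2\ge\Lambda h^n$.
\end{theorem}

\begin{proof}
Let $L(r,s)$ be a Latin square on the twelve indices of Lemma \ref{lem-eleven}, with $k=b$. Put $H=[B_{rs}\otimes F_{L(r,s)}]$ and $Z=Z_0\otimes\one$. Lemmas \ref{lem-spread} and \ref{lem-eleven} give $HH^*=hI+(DD^*-12I)\otimes J$ and $HZ=0$. By \eqref{eq-seed},
\begin{equation}
\tilde M=\begin{bmatrix}H&Z\\Z^*&0\end{bmatrix}\quad\text{satisfies}\quad\tilde M\tilde M^*=G_0\oplus hI_2,
\end{equation}
where $G_0$ is the block matrix with four blocks of size $h/4$. The eigenvalues of $G_0$ other than $h$ are $7h/4$, three times, and $3h/4$, once. So $|\det\tilde M|^2=\Lambda h^n$. By Lemma \ref{lem-corner}, we may fill the corner with any elements of $\mu_3$.
\end{proof}

\section{Gram matrices of large determinant}\label{sec-gram}

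A matrix over $\mu_3$ is \textit{balanced} if the entries of every row and of every column have product $1$. Since $3\nmid n$, every matrix of order $n$ becomes balanced after multiplying its rows and columns by elements of $\mu_3$ (\cite{NP}; Lemma 7 of \cite{MN}). As $\omega^e\equiv1+e(\omega-1)\pmod3$, a balanced matrix satisfies
\begin{equation}\label{eq-balanced}
M\one\equiv M^*\one\equiv2\cdot\one,\qquad MM^*\equiv M^*M\equiv2J\pmod 3.
\end{equation}

\begin{definition}
A positive-definite matrix $G$ of order $m\le n$ is \textit{admissible} if $G=hI+3K-J$, where $K$ is Hermitian and integral with diagonal entries $1$. We put $\phi(G)=\det G/h^m$.
\end{definition}

By the rank-one update formula, a block matrix has
\begin{equation}\label{eq-block}
\phi(G_0)=\prod_i(1+3t_i)\cdot\Bigl(1-\sum_i\frac{t_i}{1+3t_i}\Bigr),\qquad t_i=r_i/h.
\end{equation}
At $t=(\frac14,\frac14,\frac14,\frac14)$ the partial derivatives of $\log\phi$ equal $\frac{20}{21}$, and its Hessian on vectors with sum zero is $-\frac{16}{49}I$. So if there are four blocks, of sizes $m/4+d_i=n/4+o(n)$, then
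\begin{equation}\label{eq-sizes}
h\log\frac{\phi(G_0)}{\Lambda}\le\Bigl(\frac{20}{21}+o(1)\Bigr)(m-h)-\frac1{7n}\sum_id_i^2.
\end{equation}
Let $P$ and $P_0$ be the orthogonal projections onto the block-constant vectors and the constant vectors. In the same situation,
\begin{equation}\label{eq-inverse}
hG_0^{-1}=(I-P)+\tfrac47(P-P_0)+\tfrac43P_0+(\text{entries of size }o(1/n)).
\end{equation}

\subsection{The cost of a row}

Consider a probability space divided into four \textit{classes} of probability $\frac14$, and a square-integrable function $x$ on it with values in $\Z[\omega]$. We call the restrictions of $x$ to the classes its \textit{parts}. Let the $i$-th part have mean $\alpha_i$ and variance $v_i$, and let $R_i$ be the mean of $|x|^2-\re x$ on it. This last function vanishes at $0$ and $1$, and is at least $\frac12$ on the rest of $\Z[\omega]$.

\begin{definition}
With $\alpha=\sum_i\alpha_i$, the \textit{cost} of $x$ is
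\begin{equation}
\cost(x)=\sum_i\left(9R_i+\tfrac{27}4v_i\right)+3|\alpha|^2-5\re\alpha+2.
\end{equation}
\end{definition}

The reason for this definition is that an integral vector $x$ indexed by the four blocks satisfies, by \eqref{eq-inverse},
\begin{equation}\label{eq-Q}
\begin{split}
(3x-\one)^*G_0^{-1}(3x-\one)&=(1+o(1))\Bigl(\tfrac94\sum_iv_i+\tfrac97\sum_i|\alpha_i|^2-\tfrac9{28}|\alpha|^2+\tfrac1{12}|3\alpha-4|^2\Bigr)\\
&=(1+o(1))\left(\tfrac{22}{21}+\tfrac17\cost(x)\right).
\end{split}
\end{equation}

For real $t$, put $\vartheta(t)=d(1-3d)$, where $d$ is the distance from $t$ to $\frac13\Z$. This function is subadditive, $1$-Lipschitz and at most $\frac1{12}$, and $(3t-2)(t-1)\ge-\vartheta(t)$. Therefore
\begin{equation}
\cost(x)\ge\sum_i\kappa_i,\qquad\text{where}\quad\kappa_i=9R_i+\tfrac{27}4v_i-\vartheta(\re\alpha_i).
\end{equation}
The function $f(t)=\frac{27}4t(1-t)-\vartheta(t)$ satisfies
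\begin{equation}\label{eq-f}
f(t)=\tfrac14t(23-15t)\ge\tfrac92t\ \text{ on }[0,\tfrac13],\qquad f(t)\ge f(\tfrac13)=\tfrac32\ \text{ on }[\tfrac13,\tfrac12].
\end{equation}
For a single part $x$, let $g$ be the largest value of $|\E x\bar z|$ over all joint distributions with $z$ uniform on $\mu_3$. Clearly $g\le\sqrt v$ and $g\le\E|x|$. For a variable with values in $[0,1]$ the same quantity is at most $\frac13$.

\begin{lemma}\label{lem-part}
Every part satisfies $\kappa\ge\frac92g$ and $\kappa\ge\frac45\min(1,\E|x|^2,\E|x-1|^2)$.
\end{lemma}

\begin{proof}
Replacing $x$ by $1-x$ if necessary, assume $t=\re\E x\le\frac12$. Put $S=\E|x|^2=t+R$, and note that $\E|x|\le S$.

If $S\le\frac13$, then $v\ge S-S^2$ and $\vartheta(t)\le\vartheta(S)+R$. So $\kappa\ge f(S)\ge\frac92S\ge\frac92g$.

If $R\ge\frac1{10}$, then $\kappa\ge\frac45+\frac{27}4v\ge\frac92\sqrt v$.

Suppose finally that $S>\frac13$ and $R<\frac1{10}$. On $\Z[\omega]$ we have $\dist(x,[0,1])\le\sqrt3(|x|^2-\re x)$. Hence $g\le\frac13+\sqrt3R$ and $|\im\E x|\le\sqrt3R$. It follows that $v\ge t(1-t)+R-3R^2\ge t(1-t)+\frac7{10}R$. As $t>\frac13-R$, we obtain $\kappa\ge f(t)+\frac{27}2R\ge\frac32+9R\ge\frac92g$.
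\end{proof}

In particular the cost is non-negative. If it tends to zero, then each part tends to $0$ or $1$ in mean square, and $(3\alpha-2)(\alpha-1)\to0$. So $x$ then approaches the indicator of a single class.

\subsection{Stability of the block matrices}

Given a partition of the indices into four classes, let $K_0$ be the $(0,1)$-matrix of the corresponding equivalence relation. Put $G_0=hI+3K_0-J$ and $X=K-K_0$. Write $X_{\overline T}$ for the principal submatrix obtained by deleting a set $T$ of indices.

\begin{lemma}\label{lem-local}
Let $G$ be admissible with $\phi(G)\ge\Lambda$. Suppose that $\|X\|_F=o(n)$ for some partition with classes of size $n/4+o(n)$. Then there is a partition with classes of size $n/4+O(\sqrt n)$ and $\|X\|_F^2=O(n)$, and a set $T_0$ of $O(1)$ indices, such that every $T\supseteq T_0$ of bounded size satisfies
\begin{equation}\label{eq-budget}
\sum_{b\in T}\cost(x_b)+\frac7n\|X_{\overline T}\|_F^2\le\frac{40}3+o(1).
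\end{equation}
Here $x_b$ is the $b$-th column of $K$, restricted to the indices outside $T$.
\end{lemma}

\begin{proof}
While some index $b$ has $\|Xe_b\|^2>n/100$, do the following. If moving $b$ to another class brings this quantity down to $n/200$ or less, move it. Otherwise delete $b$, and record its column $x_b$ of $K$ on the remaining indices. Each step lowers $\|X\|_F^2$ by at least $n/100$, so there are $o(n)$ steps. Let $T_0$ be the set of deleted indices. By the observation after Lemma \ref{lem-part}, the costs of the recorded columns are bounded below by a positive constant.

Consider the matrices on the indices that remain. Since $\|X\|=o(n)$, expansion of the logarithm gives
\[
\log\frac{\det(G_0+3X)}{\det G_0}\le3\operatorname{tr}(G_0^{-1}X)-\left(\tfrac92-o(1)\right)\|G_0^{-1/2}XG_0^{-1/2}\|_F^2.
\]
By \eqref{eq-inverse}, the off-diagonal entries of $G_0^{-1}$ have modulus at most $(\frac{20}{21}+o(1))/n^2$. So the first term is at most $3\|X\|_F^2/n^2$. Also
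\[
\|PX\|_F^2\le\frac{4+o(1)}n\sum_b\|Xe_b\|_1^2\le(0.04+o(1))\|X\|_F^2.
\]
Hence $\|(I-P)X(I-P)\|_F^2\ge(0.92-o(1))\|X\|_F^2$, and the logarithm is at most $-1.1\|X\|_F^2/n^2$.

Now restore the deleted indices in reverse order. Restoring $b$ multiplies $\phi$ by $(n-Q_b)/h\le\exp((2-Q_b)/h)$, where $n-Q_b$ is a Schur complement. Since $\|X\|=o(n)$, the number $Q_b$ is given by the right-hand side of \eqref{eq-Q} with $x=x_b$. Let $m$ be the order of $G$, and apply \eqref{eq-sizes} in order $m-|T_0|$. From $\phi(G)\ge\Lambda$ we get
\[
(1-o(1))\Bigl(\frac{20}{21}(n-m)+\frac17\sum_{b\in T_0}\cost(x_b)\Bigr)+\frac1{7n}\sum_id_i^2+\frac1n\|X_{\overline{T_0}}\|_F^2\le\frac{40}{21}+o(1).
\]
So $n-m$, $|T_0|$ and the costs are bounded, $d_i=O(\sqrt n)$, and $\|x_b\|^2=O(n)$. Assign the indices of $T_0$ to arbitrary classes. For \eqref{eq-budget}, repeat the calculation with $T$ in place of $T_0$, bounding the determinant of the Schur complement on $T$ by the product of its diagonal entries.
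\end{proof}

To remove the hypothesis on $X$ we use Ehlich's method of copying rows \cite{Ehlich,MN}. The idea of deducing stability from a sequence of such steps appears in extremal graph theory; see \cite{LPSS}.

\begin{proposition}\label{prop-stable}
The conclusion of Lemma \ref{lem-local} holds for all admissible $G$ with $\phi(G)\ge\Lambda$.
\end{proposition}

\begin{proof}
A \textit{move} deletes one index, or changes the row and column of one index, so that the result is admissible and $\phi$ does not decrease. Start from any admissible matrix. Among the matrices reachable from it, choose $\hat G$ with the largest $\phi$, then the smallest order, and then the largest $\|K\|_F$.

We claim that $\hat G$ is a block matrix. The Schur complement on each single index exceeds $h$, since otherwise that index could be deleted. Suppose $K_{ij}\ne0$ with $i\ne j$. Then $|\hat G_{ij}|\ge2$, with equality only if $K_{ij}=1$. Write the Schur complement on $\{i,j\}$ as
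\[
\begin{bmatrix}h+a&c\\\bar c&h+b\end{bmatrix},\qquad 2\ge a\ge b>0.
\]
By Cauchy--Schwarz, $|c|\ge2-\sqrt{(2-a)(2-b)}\ge\sqrt{ab}$. Equality requires columns $i$ and $j$ of $K$ to be equal. Replacing $j$ in $K$ by a copy of $i$ turns $b$ and $c$ into $a$, and raises this determinant by $h(a-b)+|c|^2-ab$. So the two columns are already equal, and the claim follows.

Expression \eqref{eq-block} is symmetric, and affine in each block size. So for fixed $r_i+r_j$ it is affine in $r_ir_j$. If $r_i\ge r_j+2$, then either moving an index from block $i$ to block $j$ increases $\phi$, or the opposite move increases $\|K\|_F$ without decreasing $\phi$. Hence the block sizes of $\hat G$ differ by at most one.

Let $\hat G$ have $s$ blocks and order $(\sigma+o(1))h$, where $0\le\sigma\le1$. If $s\to\infty$, then $\phi(\hat G)\to e^{3\sigma}(1-\sigma)<3$. For fixed $s$ the limit is $(1+3\sigma/s)^{s-1}(1+3\sigma/s-\sigma)$, whose derivative in $\sigma$ has the sign of $2-3\sigma(1-3/s)$. For $s>9$ the maximum is $\frac13(1+\frac2{s-3})^{s-1}<3.4$. For $s\le9$ it is attained only at $\sigma=1$. It equals $3,\frac{15}4,4,\Lambda$ for $s=1,2,3,4$, and is less than $3.94$ for $5\le s\le9$. Thus all admissible matrices have $\phi\le\Lambda+o(1)$. If we start from $G$, then $\hat G$ has four blocks and order $n-o(n)$.

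Let $G_1$ be any matrix on a sequence of moves from $G$ to $\hat G$. The eigenvalues of $G_1/n$ have mean $1$ and product bounded away from zero, so $\|G_1\|=O(n)$. Deleting an index of $G_1$ multiplies $\phi$ by at most $1+o(1)$, so the Schur complement on that index is $n-o(n)$. These two facts show that every column of $G_1-nI$ has norm $o(n)$.

Let $\Delta(G_1)$ be the least value of $\|X\|_F$ over partitions into four classes whose sizes differ by at most one. Then $\Delta(\hat G)=0$, and each move changes $\Delta$ by at most some $\eta=o(n)$. We may take $\eta\ge n^{4/5}$. If $\Delta(G)>\eta$, then some $G_1$ has $\eta<\Delta(G_1)\le2\eta$. Applying Lemma \ref{lem-local} to $G_1$, and reassigning $O(\sqrt n)$ indices, gives $\Delta(G_1)=O(n^{3/4})$. This is a contradiction, so $\Delta(G)=o(n)$.
\end{proof}

\section{The exceptional rows and columns}\label{sec-border}

\subsection{Comparing the two Gram matrices}

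We now use the identity $(MM^*)M=M(M^*M)$, which has been applied at small orders in \cite{BOOZ,DOW}. Put $\Theta=3I_4-J_4$. If $A$ is the $n\times4$ incidence matrix of a partition, then $3K_0-J=A\Theta A^*$.

\begin{lemma}\label{lem-twine}
Let $M$ be of order $n$, and let $A,A'$ be $n\times4$ matrices, all with bounded entries. Suppose that $\Gamma=A^*A$ and $\Gamma'=A'^*A'$ are $\frac n4I+O(\sqrt n)$, and that
\begin{equation}\label{eq-pair}
MM^*=hI+A\Theta A^*+3X,\qquad M^*M=hI+A'\Theta A'^*+3X',
\end{equation}
with $\|X\|_F,\|X'\|_F=O(\sqrt n)$. Let $P,P'$ be the orthogonal projections onto the column spaces of $A,A'$, and put $P^\perp=I-P$. Then, uniformly in $j$ and $b$,
\begin{itemize}
\item[(i)] $PMe_j=O(1)$,
\item[(ii)] $P^\perp MP'=O(1)$, and
\item[(iii)] $hP^\perp Xe_b=P^\perp MX'M^*e_b+O(n)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\|M\|=O(\sqrt n)$ and
\begin{equation}\label{eq-twine}
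A\Theta A^*M+3XM=MA'\Theta A'^*+3MX'.
\end{equation}
The four non-zero eigenvalues of $A\Theta A^*$, and of $A'\Theta A'^*$, have modulus of order $n$. Applying \eqref{eq-twine} to $e_j$ gives (i), and multiplying it on the left by $P^\perp$ gives (ii). For (iii), multiply it on the left by $P^\perp$ and on the right by $M^*e_b$. Then use (ii), statement (i) for $M^*$, and $(MM^*-hI)e_b=O(\sqrt n)$.
\end{proof}

We note also that the entries of $P$ and $P'$ are $O(1/n)$.

\begin{definition}
A \textit{side} is a probability space with four classes of probability $\frac14$, together with square-integrable functions $x_1,x_2,\dots$ with values in $\Z[\omega]$, and orthonormal functions $z_1,z_2,\dots$ with values in $\mu_3$. We require each $z_j$ to be uniformly distributed on each class, and $\sum_b\cost(x_b)\le\frac{40}3$.

A \textit{border} consists of two sides $(x_b,z_j)$ and $(x'_j,z'_b)$ and coefficients $c_{jb}$ such that, in mean square,
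\begin{equation}\label{eq-border}
x_b-\E(x_b\mid\text{class})=\sum_jc_{jb}z_j,\qquad x'_j-\E(x'_j\mid\text{class})=\sum_b\overline{c_{jb}}\,z'_b.
\end{equation}
\end{definition}

Consider a sequence of balanced matrices $M$, of orders $n\to\infty$, with $|\det M|^2\ge\Lambda h^n$. We associate a border to a subsequence. Write $MM^*=hI+3K-J$ and $M^*M=hI+3K'-J$, and apply Proposition \ref{prop-stable} to both. Number the rows starting with $T_0$ and continuing in decreasing order of $\|Xe_b\|$, and likewise the columns. Then
\begin{equation}\label{eq-decay}
\|Xe_b\|_1\le\|Xe_b\|^2=O(n/b),\qquad\|X'e_j\|_1\le\|X'e_j\|^2=O(n/j).
\end{equation}
Regard $x_b=Ke_b$ and $z_j=Me_j$ as functions of a random row, and $x'_j=K'e_j$ and $z'_b=M^*e_b$ as functions of a random column. Their second moments are bounded. So, along a subsequence, their joint distributions together with the class converge. The class means and the moments $\E x_b\bar z_j$ converge as well, and second moments can only decrease in the limit. Denote the limits by the same letters. By \eqref{eq-budget}, for $T=\{1,\dots,k\}$ with $k$ large and fixed,
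\begin{equation}\label{eq-limit}
\sum_{b\le k}\cost(x_b)+7\limsup_n\frac1n\|X_{\overline T}\|_F^2\le\frac{40}3.
\end{equation}
The same holds for the columns.

\begin{lemma}
The limit is a border.
\end{lemma}

\begin{proof}
The off-diagonal entries of $M^*M$ are $O(\sqrt n)$, so the $z_j$ are orthonormal. By Lemma \ref{lem-twine}(i) they have mean zero on each class, and so they are uniform there.

By \eqref{eq-decay}, the $j$-th entry of $X'M^*e_b$ is $O(n/j)$. Parts (i) and (iii) of Lemma \ref{lem-twine} then show that $P^\perp Ke_b=P^\perp Xe_b$ is within $O(\sqrt{n/k})+O_k(1)$ of a bounded linear combination of $z_1,\dots,z_k$. Letting $n\to\infty$ and then $k\to\infty$ gives the first expansion in \eqref{eq-border}, with $\overline{c_{jb}}=\lim(KM)_{bj}/n$. In the same way $x'_j$ has an expansion with coefficients $\lim(MK')_{bj}/n$. These limits agree, because $3(KM-MK')=JM-MJ$ has entries $O(\sqrt n)$ by (i).
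\end{proof}

\subsection{Classification of borders}

Call a part \textit{active} if it is not constant. Call $b$ an active \textit{row} if $x_b$ has an active part, and $j$ an active \textit{column} if $x_j'$ has one. Our starting point resembles the uncertainty principle of Donoho and Stark \cite{DS}. The number $4|c_{jb}|$ is at most the sum of $g$ over the parts of $x'_j$. So by Lemma \ref{lem-part}, almost surely
\begin{equation}\label{eq-radius0}
|x_b-\E(x_b\mid\text{class})|\le\sum_j|c_{jb}|\le\tfrac14\cdot\tfrac29\cdot\tfrac{40}3=\tfrac{20}{27}.
\end{equation}
Since $\frac{40}{27}<\sqrt3$, any two values of a part are at distance $1$. Thus an active part, on either side, has two or three values.

If it has two, let $\delta\le\frac12$ be the probability of the rarer one. Then $\delta\ge\frac7{27}$ by \eqref{eq-radius0}, and $v=\delta(1-\delta)$. We define the \textit{weight} of the part as $w=\min(\delta,\frac13)$. If it has three, we put $w=\max(g,\frac13)$. In both cases $w\ge g$ and $w\ge\frac7{27}$. An active part is \textit{binary} if its values are $0$ and $1$.

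\begin{lemma}\label{lem-three}
Let a part take three values, with probabilities $p_0,p_1,p_2$, all within distance $r\le\frac{20}{27}$ of its mean. Put $\tau=\frac12\sum|p_k-\frac13|$. Then
\begin{itemize}
\item[(i)] $0.26\le v\le\frac13$ and $\kappa\ge2.54$; moreover $\kappa\ge2.86$ if $r\le0.7$, and $\kappa>3$ if $r\le0.675$;
\item[(ii)] $v\ge\frac13-\tau^2$ and $\kappa\ge\frac{11}3-\frac92\tau-\frac{27}4\tau^2$;
\item[(iii)] $g^2\le\frac13-t+t^2$ whenever $0\le t\le\min(\tau,\frac12)$;
\item[(iv)] $\kappa\ge\frac92w+0.63$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=\min p_k$. One of the values lies outside $\{0,1\}$, so $R\ge p/2$ and
\begin{equation}\label{eq-three}
\kappa\ge\tfrac92p+\tfrac{27}4v-\tfrac1{12}.
\end{equation}
We have $v=p_0p_1+p_1p_2+p_2p_0\ge2p-3p^2$. The squared distance from the mean to the rarest value is $1-p-v$, so also $v\ge1-r^2-p$. Let $y\le\frac13$ satisfy $3y(1-y)\le1-r^2$. Using the first bound if $p\ge y$ and the second if $p\le y$, we get $v\ge2y-3y^2$ and $\kappa\ge18y-\frac{81}4y^2-\frac1{12}$. Taking $y=0.184$, $0.217$ and $0.238$ gives (i).

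Statement (ii) follows from $v=\frac13-\frac12\sum(p_k-\frac13)^2$, the bound $p\ge\frac13-\tau$, and \eqref{eq-three}.

For (iii), write $x=x_0+u\zeta/\sqrt3$, where $x_0$ and $u$ are constants, $|u|=1$, and $\zeta$ takes values in $\mu_3$. For $z$ uniform on $\mu_3$, let $q_d$ be the probability that $\zeta\bar z=\omega^d$. Then $q_d\le\sum_k\min(p_k,\frac13)=1-\tau$, and so $|\E x\bar z|^2=\frac13-(q_0q_1+q_1q_2+q_2q_0)\le\frac13-t(1-t)$.

If $w=\frac13$, then (iv) follows from (i). If $\tau\ge0.19$, then (iii) gives $\frac92g\le1.91$, and (i) suffices again. If $\tau\le0.19$, then (ii) and (iii) bound $\kappa-\frac92g$ below by a concave function of $\tau$, which exceeds $1.06$ at $0$ and $0.66$ at $0.19$.
\end{proof}

By \eqref{eq-f}, a binary part has $\kappa\ge f(w)\ge\frac92w$. Any other two-valued part has $R\ge\frac7{54}$, and hence $\kappa\ge\frac92w+1$. Let $W_b$ and $W'_j$ be the total weights of the active parts of $x_b$ and $x'_j$, and put $W=\sum W_b$ and $W'=\sum W'_j$. We have shown that
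\begin{equation}\label{eq-W}
4|c_{jb}|\le\min(W_b,W'_j),\qquad W\le\tfrac{80}{27}-0.14\,\nu,
\end{equation}
where $\nu$ is the number of non-binary active parts on the row side. The same holds for $W'$. In particular each side has at most $11$ active parts. By \eqref{eq-border},
\begin{equation}\label{eq-radius}
|x_b-\E(x_b\mid\text{class})|\le\tfrac14W',\qquad\sum_j|4c_{jb}|^2=4\sum_iv_i(x_b).
\end{equation}
Finally, a two-valued part satisfies
\begin{equation}\label{eq-two}
v\ge\tfrac23w,\qquad v\ge2w^2,
\end{equation}
with equality in the second inequality only for $\delta=\frac13$.

\begin{lemma}\label{lem-third}
In a border, every two-valued part has $\delta\ge\frac13$.
\end{lemma}

\begin{proof}
Suppose not, and take the part with the least $\delta$ on either side. By symmetry it belongs to a row $b$. Every active part has weight at least $\delta$ and variance at least $\delta(1-\delta)$. Let $\Omega$ be the class of our part, and $S\subset\Omega$ the set where it takes its rarer value. There is a unit $u$ such that $\sum_jc_{jb}z_j$ equals $u(1-\delta)$ on $S$, and $-u\delta$ on $\Omega\setminus S$. Here and below, $j$ runs over the active columns, and we ignore null sets.

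\textit{Each $z_j$ is constant on $S$.} Otherwise, take two points of $S$ at which the vector $(z_j)$ differs. If it differs in just one coordinate $j$, then $c_{jb}=0$. If it differs in two or more, then the average of the two vectors has modulus $\frac12$ in those coordinates. In either case $4(1-\delta)\le W'-\delta$. So $W'>3$, contrary to \eqref{eq-W}.

Let $\zeta_j$ be $z_j$ divided by its value on $S$. Then $4\bar u\sum_jc_{jb}z_j=\sum_ja_j\zeta_j$, with $|a_j|=4|c_{jb}|$, and
\begin{equation}\label{eq-a}
\sum_ja_j=4(1-\delta),\qquad\sum_ja_j\zeta_j=-4\delta\ \text{ on }\Omega\setminus S.
\end{equation}

\textit{Row $b$ has a second active part.} Otherwise, computing $c_{jb}=\E x_b\bar z_j$ gives $a_j=\delta$ for all $j$. Then $\sum_j\zeta_j$ equals $-4$ on $\Omega\setminus S$ and $0$ outside $\Omega$. This is impossible, as the sum is constant modulo $1-\omega$. By \eqref{eq-radius}, it follows that
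\begin{equation}\label{eq-a2}
\sum_j|a_j|^2\ge8\delta(1-\delta)>\tfrac32.
\end{equation}

\textit{The column side has nine active parts, all binary.} Fix $j$. Since $\delta<\frac13$, we have $\zeta_j=1$ somewhere in $\Omega\setminus S$. At such a point \eqref{eq-a} gives $4=\sum_{l\ne j}a_l(1-\zeta_l)$. Hence
\[
W'_j\le W'-4/\sqrt3<\tfrac79,
\]
and every column has at most two active parts. Furthermore $8\delta(1-\delta)\le W'(W'-4/\sqrt3)$ by \eqref{eq-a2}, while $\delta\ge1-W'/4$ by \eqref{eq-a}. These imply $2-W'/2\le W'-4/\sqrt3$, so $W'>2.87$. By \eqref{eq-W}, all active parts on the column side are binary, and their number $N'$ is at least $9$. On $[\delta,\frac13]$ we have $4f(w)\ge(18-15\delta)w+5\delta$. So if $N'\ge10$, then four times the total cost of that side is at least
\[
2.87(18-15\delta)+50\delta>53.4>\tfrac{160}3.
\]
This is impossible, and so $N'=9$.

As $9$ is odd, some column has exactly one active part. By \eqref{eq-W} and \eqref{eq-radius}, this part satisfies $4v\le kw^2$ and $4v\le wW$, where $k$ is the number of active rows. By \eqref{eq-two}, $k\ge8$ and $W\ge\frac83$. So at least five rows have exactly one active part, and at most two active parts on the row side are non-binary. Hence some row has a single active part which is binary, and the same argument shows that there are at least eight active columns. But then $\sum_j|a_j|^2\le\sum_jW_j'^2\le\frac79+\frac49<\frac32$, contrary to \eqref{eq-a2}.
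\end{proof}

\begin{proposition}\label{prop-border}
In a border whose coefficients are not all zero, there are exactly two active rows and two active columns, each of cost $\frac{20}3$. For these, $\beta_{jb}=3c_{jb}$ lies in $\mu_3$, and
\begin{equation}\label{eq-pattern}
3x_b-1=\sum_j\beta_{jb}z_j,\qquad3x'_j-1=\sum_b\overline{\beta_{jb}}\,z'_b.
\end{equation}
Every other $x_b$ and $x'_j$ is the indicator of a class.
\end{proposition}

\begin{proof}
By Lemma \ref{lem-third}, each two-valued part has $w=\frac13$ and $\kappa\ge\frac32$. Let one side have $N_2$ two-valued and $N_3$ three-valued parts. We first show that
\begin{equation}\label{eq-count}
N_2+2N_3\le8.
\end{equation}
If $N_3=0$, then $N_2\le8$ and $W\le\frac83$. If $N_3\ge2$, then $W\le2.7$ by \eqref{eq-W}. If $N_3=1$, then $N_2\le7$, and $N_2\le6$ gives $W\le2+1/\sqrt3<2.7$. In the remaining case, $(N_2,N_3)=(7,1)$, the three-valued part has $\kappa\le\frac{17}6$. Lemma \ref{lem-three}(ii),(iii) then give $\tau\ge0.15$ and $w\le0.46$, so $W\le2.8$.

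Thus $W,W'\le2.8$ in all cases. By \eqref{eq-radius} and Lemma \ref{lem-three}(i), every three-valued part has $\kappa\ge2.86>\frac{17}6$. This excludes the case $(7,1)$. So $W,W'\le2.7$, and every three-valued part has $\kappa>3$. Now $\frac32(N_2+2N_3)\le\frac{40}3$, which proves \eqref{eq-count}.

The sum of the variances of all parts is $V=4\sum|c_{jb}|^2>0$ on both sides. Two-valued parts have $w^2\le v/2$, and three-valued parts have $w^2\le v$. By Cauchy--Schwarz and \eqref{eq-count},
\[
W^2\le(N_2/2+N_3)V\le4V,
\]
and likewise $W'^2\le4V$. But $4V=\sum|4c_{jb}|^2\le WW'$ by \eqref{eq-W}. So equality holds throughout. In particular every two-valued part has $\delta=\frac13$, and
\begin{equation}\label{eq-equal}
4|c_{jb}|=W_b=W'_j\quad\text{for all active }b\text{ and }j.
\end{equation}
A three-valued part would have $g^2=v$, and hence $\tau=0$ and $\kappa\ge\frac{11}3$ by Lemma \ref{lem-three}. Equality in Cauchy--Schwarz requires $v/w$ to be constant on each side. This ratio is $\frac23$ for one kind of part and $1/\sqrt3$ for the other, so the kinds cannot occur together. Four three-valued parts cost at least $\frac{44}3$. So each side has eight two-valued parts and no other active parts.

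By \eqref{eq-equal}, all active rows and columns have the same number $t$ of active parts. There are $8/t$ active columns, and $\sum_j|c_{jb}|=\frac23$ for each active row $b$. Where a part of $x_b$ takes its rarer value, $|\sum_jc_{jb}z_j|=\frac23$, so all the terms are equal there. Hence
\[
x_b-\E(x_b\mid\text{class})=\frac{ut}{12}\sum_j\beta_{jb}z_j,\qquad\beta_{jb}\in\mu_3,
\]
where $u$ is the rarer value of that part minus the other value. A sum of $8/t$ third roots of unity cannot vanish. So all four parts are active, and $t=4$.

A non-binary part would have $R\ge\frac16$, making the total cost at least $12+\frac32-\frac1{12}>\frac{40}3$. So every part of an active $x_b$ has mean $\frac13$ or $\frac23$, and $\cost(x_b)=6+(3\alpha-2)(\alpha-1)$ with $\alpha\ge\frac43$. This is at least $\frac{20}3$, with equality only if all four means are $\frac13$. Equality must hold for both active rows. Hence $u=1$, which gives \eqref{eq-pattern}, and all other rows have cost zero. The same applies to the columns.
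\end{proof}

\section{Maximal determinants at orders \texorpdfstring{$n\equiv2\pmod3$}{n = 2 (mod 3)}}\label{sec-upper}

We keep the sequence of balanced matrices $M$ from Section \ref{sec-border}, and its border.

\subsection{Borders with two active rows}

\begin{proposition}\label{prop-two}
If the coefficients of the border are not all zero, then $|\det M|^2\le\Lambda h^n$ for all large $n$ in the sequence.
\end{proposition}

\begin{proof}
Let $U$ and $U'$ consist of the coordinate vectors of the two active rows and the two active columns. With $\beta=(\beta_{jb})$ from Proposition \ref{prop-border}, put $\tilde M=M-U\beta^*U'^*$. Then
\[
\tilde M\tilde M^*=MM^*-MU'\beta U^*-U\beta^*U'^*M^*+U\beta^*\beta U^*.
\]
By \eqref{eq-pattern}, this removes all but $o(n)$ of the entries in the two active rows and columns of $MM^*$.

Assign each inactive row $b$ to the class whose indicator is the limit $x_b$. By \eqref{eq-decay}, this changes the class of only finitely many rows. Let $A$ be the incidence matrix of this partition, with the two active rows set to zero, and define $A'$ similarly. Redefine $X$ and $X'$ so that \eqref{eq-pair} holds for $\tilde M$. Then $3X$ and $3X'$ are integral, and Lemma \ref{lem-twine} applies to $\tilde M$.

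We have $\|X\|_1,\|X'\|_1=o(n)$. Outside a fixed finite set of indices this follows from \eqref{eq-limit}, because the two active rows have total cost $\frac{40}3$. Each of the remaining columns has $o(n)$ non-zero entries and norm $O(\sqrt n)$, so it contributes $o(n)$.

We show that $X=0$. By \eqref{eq-twine}, $P^\perp(X\tilde M-\tilde MX')P'^\perp=0$. Multiplying on the right by $\tilde M^*$ gives
\[
P^\perp X(hI+3X+S)=(P^\perp\tilde M)X'(P'^\perp\tilde M^*),\qquad S=A\Theta A^*-\tilde MP'\tilde M^*.
\]
The entries of $S$ are bounded, by Lemma \ref{lem-twine}(i) for $\tilde M^*$. So are those of $P^\perp\tilde M$ and $P'^\perp\tilde M^*$. Let $\epsilon$ be the largest modulus of an entry of $X$. Comparing entries gives
\[
h\epsilon=O\bigl((1+\epsilon)\|X\|_1+\|X'\|_1\bigr)=(1+\epsilon)\,o(n).
\]
Hence $\epsilon=o(1)$, and $X=0$ by integrality. Similarly $X'=0$.

So, after a permutation, $\tilde M\tilde M^*=G_0\oplus hI_2$, where $G_0$ is a block matrix of order $h$ with four blocks. Each active row of $\tilde M$ has squared norm $h$, and it has $h$ entries of modulus $1$ outside the active columns. Hence $U^*\tilde MU'=0$. Lemma \ref{lem-corner}, and \eqref{eq-sizes} with $m=h$, now give $|\det M|^2=h^n\phi(G_0)\le\Lambda h^n$.
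\end{proof}

\subsection{Borders with no active rows}

\begin{proposition}\label{prop-zero}
If all coefficients of the border are zero, then there are $\xi\in\Z[\omega]$ with $\xi\equiv1\pmod3$ and $|\xi|^2=48h+O(1)$ along the sequence.
\end{proposition}

\begin{proof}
Each limit $x_b$ is constant on the classes. Let $a_b\in\Z[\omega]^4$ list its values. Replace row $b$ of the incidence matrix $A$ by the conjugate transpose of $\Theta^{-1}(3a_b-\one)$. By \eqref{eq-decay}, this changes only finitely many rows. Since $\Theta^{-1}=(I-J)/3$, the new rows are integral, with sums congruent to $1$ modulo $3$. Treat $A'$ in the same way, and redefine $X$ and $X'$ by \eqref{eq-pair}. These are still integral, because $A\Theta A^*\equiv-J\pmod3$.

Each fixed column of $X$ or $X'$ now has $o(n)$ non-zero entries and norm $O(\sqrt n)$. So \eqref{eq-decay} and \eqref{eq-limit} give
\begin{equation}\label{eq-light}
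d:=\max_{b,j}\{\|Xe_b\|_1,\|X'e_j\|_1\}=o(n),\qquad\|X\|_1,\|X'\|_1\le\left(\tfrac{40}{21}+o(1)\right)n.
\end{equation}

\textit{Step 1: $d=O(\sqrt n)$.} Suppose that $d/\sqrt n\to\infty$ along a subsequence, and by symmetry that $d=\|Xe_b\|_1$. Let $u$ be obtained from $Xe_b$ by dividing each non-zero entry by its modulus. Then $\|u\|^2=\|u\|_1\le d$, $\|Pu\|=O(d/\sqrt n)$, and $u^*P^\perp Xe_b=d+O(d^2/n)$. The vector $y=M^*P^\perp u$ satisfies $\|y\|^2=O(nd)$, and $|y_j|\le(1+o(1))d$ by Lemma \ref{lem-twine}(i). Put $d_j=\|X'e_j\|_1$. Lemma \ref{lem-twine}(iii) gives
\[
(1-o(1))nd\le\sum_j|y_j|d_j.
\]
Let $\eta=(d\sqrt n)^{1/2}$ and $S=\{j:d_j>\eta\}$. By Cauchy--Schwarz, the indices outside $S$ contribute $O(n\sqrt{d\eta})=o(nd)$. So $\sum_{j\in S}d_j\ge(1-o(1))n$. As $|S|=O(n/\eta)=o(\sqrt n)$, the entries of $X'$ in $S\times S$ have total modulus at most $|S|\,\|X'\|_F=o(n)$. Since $X'$ is Hermitian, $\|X'\|_1\ge(2-o(1))n$. This contradicts \eqref{eq-light}.

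\textit{Step 2: an integral quotient matrix.} By Step 1, $XA$ and $X'A'$ are $O(n^{3/4})$. Write $MA'=A\rho_0+P^\perp MA'$. Here $\rho_0=O(\sqrt n)$, and the second term is $O(\sqrt n)$ by Lemma \ref{lem-twine}(ii). From \eqref{eq-twine},
\[
P^\perp MA'\Theta\Gamma'=3P^\perp(XMA'-MX'A')=O(n^{5/4}),
\]
so in fact $P^\perp MA'=O(n^{1/4})$. In each class choose an index, not among those modified above, at which the row of this matrix is $O(n^{-1/4})$. Let $\rho$ be the $4\times4$ matrix formed by the corresponding rows of $MA'$. Then $\rho$ is integral, and $\rho=\rho_0+O(n^{-1/4})$. The matrix $N=MA'-A\rho$ is integral, so $\|N\|_1\le\|N\|_F^2=O(\sqrt n)$. In the same way $M^*A=A'\rho'+N'$, with $\rho'$ integral and $\|N'\|_1\le\|N'\|_F^2=O(\sqrt n)$. Since $A\one\equiv A'\one\equiv\one\pmod3$, equation \eqref{eq-balanced} gives
\begin{equation}\label{eq-rho3}
\rho\one\equiv\rho'\one\equiv2\cdot\one\pmod3.
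\end{equation}

\textit{Step 3: the norm.} Computing $A^*MA'$ in two ways gives $\Gamma\rho=\rho'^*\Gamma'+O(\sqrt n)$, and hence $\rho'=\rho^*+O(1)$. Computing $A^*MM^*A$ in two ways gives
\[
h\Gamma+\Gamma\Theta\Gamma=\rho'^*\Gamma'\rho'+O(n)=\Gamma\rho\rho'+O(n).
\]
Together with the symmetric statement, this yields
\begin{equation}\label{eq-rho}
\rho\rho'=hI+\Theta\Gamma+O(1),\qquad\rho'\rho=hI+\Theta\Gamma'+O(1).
\end{equation}
Comparing the two expressions for $\rho\rho'\rho$, we get $\Theta\rho-\rho\Theta=O(1)$. Let $e=\frac12\one\in\mathbb C^4$, so that $\Theta=3I-4ee^*$. Then $e^*\rho(I-ee^*)$ and $(I-ee^*)\rho'e$ are $O(1)$. Also $e^*\Theta\Gamma e=-\frac14\|A\one\|^2=-\frac n4+O(1)$. With $s=e^*\rho e$ and $s'=e^*\rho'e$, equation \eqref{eq-rho} therefore gives
\[
ss'=\tfrac34h+O(1),\qquad s'=\bar s+O(1).
\]
Put $\xi=4(s+\overline{s'})$. By \eqref{eq-rho3}, the numbers $4s=\one^*\rho\one$ and $4s'$ are congruent to $2$ modulo $3$, so $\xi\equiv1\pmod3$. Finally,
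\[
|\xi|^2=64\re(ss')+16|s-\overline{s'}|^2=48h+O(1).\qedhere
\]
\end{proof}

\subsection{Proofs of the main theorems}

Recall that a prime $p\equiv2\pmod3$ divides every non-zero norm to an even power.

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Suppose that no such $C$ exists. Then there are balanced matrices $M$ of orders $n\to\infty$ with $|\det M|^2>\Lambda h^n$, for which the distance from $48h$ to the norms congruent to $1$ modulo $3$ tends to infinity. Pass to a subsequence with a border. Proposition \ref{prop-two} shows that its coefficients are all zero, and then Proposition \ref{prop-zero} gives a contradiction.

A norm is never divisible exactly once by a prime $p\equiv2\pmod3$, and the product of $1-(p-1)/p^2$ over these primes is zero. So the norms have density zero, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Here $48h=64\cdot9^a\cdot11^{2b}$. Fix $b$ with $64\cdot11^{2b}>C$. For each integer $j\equiv1\pmod3$ with $|j|\le C$, put
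\[
N_j=64\cdot11^{2b}+j.
\]
This number is positive and congruent to $2$ modulo $3$. So some prime $p_j\equiv2\pmod3$ divides it to an odd power. Choose $a_0$ such that $9^{a_0}\equiv1\pmod{N_j^2}$ for all these $j$, and so large that Theorem \ref{thm-lower} applies to all powers $q\ge3^{a_0-1}$ of $3$. If $a_0\mid a$, then $48h+j\equiv N_j\pmod{N_j^2}$. Hence $p_j$ divides $48h+j$ to an odd power, and $48h+j$ is not a norm. Theorem \ref{thm-upper} gives the upper bound, and Theorem \ref{thm-lower} with $q=3^{a-1}$ gives the lower bound.
\end{proof}

\begin{remark}\label{rem-shape}
The same argument describes the case of equality. After enlarging $C$, every balanced matrix which attains the bound of Theorem \ref{thm-upper} has the form found in the proof of Proposition \ref{prop-two}. By \eqref{eq-sizes}, its four blocks have size $h/4$. Since $X=X'=0$, the two active columns of $\tilde M$ are eigenvectors of $\tilde M\tilde M^*$ with eigenvalue $h$, so they sum to zero on every block. The inner product of an active row of $M$ with a row in a block is a sum of two third roots of unity which is congruent to $2$ modulo $3$. It is therefore $2$ or $-1$, and its mean on each block is zero. So it equals $2$ on exactly a third of every block. In particular, at the orders of Theorem \ref{thm-main}, no balanced maximal determinant matrix has a block matrix as its Gram matrix.
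\end{remark}

\end{document}
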